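# ON THE NUMBER OF STEPS OF RANDOM QUASI-FEJÉR METHODS

Claude

*Autonomous unpublished manuscript*

UDC 519.8

Ermol'ev [1] proves that his stochastic methods converge on convex problems by showing that the iterates form a random quasi-Fejér sequence: in one step the mean squared distance to any solution grows by at most $g_k$, where $\sum g_k<\infty$. We ask how fast any method with this property can be. The task is to come within $\varepsilon$ of a convex subset of the unit ball in $R^n$. At each iterate, and only there, the method receives an arbitrary separating half-space, as in Theorem 3 of [1]. The numbers $g_k$ are common to all problems.

We show that for every summable $\{g_k\}$ and small $\varepsilon$, order $\varepsilon^{-2}$ steps are necessary already in dimension $C\ln^3(1/\varepsilon)$, whatever memory and randomization are used. Without the quasi-Fejér requirement, $O(\ln^4(1/\varepsilon))$ steps suffice there. For $g_k=(k+1)^{-p}$ we also find two thresholds. A bound polynomial in $n$ and $\ln(1/\varepsilon)$ is possible for $p<1$ and impossible for $p>1$. In a fixed, sufficiently large dimension, a bound polynomial in $\ln(1/\varepsilon)$ is possible for $p<2$ and impossible for $p>2$.

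## DEFINITIONS AND PRINCIPAL RESULTS

Let $\mathfrak D$ be the closed unit ball in $R^n$, let $\mathfrak F\subset\mathfrak D$ be a nonempty closed convex set, and let $0<\varepsilon\le 1/2$. A method generates points $x^0=0,x^1,\ldots$ of $\mathfrak D$ and stops at the first step $T$ for which $\operatorname{dist}(x^T,\mathfrak F)\le\varepsilon$. At each step $k<T$ it receives an answer, which is a unit vector $q^k$ such that

$$(q^k,y-x^k)+\varepsilon\le 0\quad\text{for all } y\in\mathfrak F. \tag{1}$$

This is condition (51) of [1] with $f(x)=\min\{\varepsilon,\operatorname{dist}(x,\mathfrak F)\}$ and without noise. A problem consists of $\mathfrak F$ and an oracle, that is, a Borel rule giving $q^k$ as a function of $x^0,\ldots,x^k$. The point $x^{k+1}$ may be any measurable function of $q^0,\ldots,q^k$ and a random element $\omega$. The method may depend on $n$ and $\varepsilon$.

Let $g=\{g_k\}$ be a sequence of nonnegative numbers. We speak of a $g$-method if for every problem, every $y\in\mathfrak F$ and every $k$,

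$$\mathbf M(\|y-x^{k+1}\|^2/x^0,\ldots,x^k)\le\|y-x^k\|^2+g_k \tag{2}$$

almost surely on $\{T>k\}$. Here $\mathbf M$ denotes expectation. For summable $g$ this is the quasi-Fejér property of [1]. Put

$$T_g(n,\varepsilon)=\inf_{g\text{-methods}}\ \sup_{\text{problems}}\mathbf MT .$$

The relaxation process $x^{k+1}=\pi(x^k-\varepsilon q^k)$ of [1, 2], where $\pi$ is the projection onto $\mathfrak D$, lowers $\|y-x^k\|^2$ by at least $\varepsilon^2$ at each step. Hence $T_g\le\varepsilon^{-2}$ always.

It is known that the relaxation process is not polynomial [3]. This does not exclude faster Fejér methods that combine old answers, choose their steps from the past, or make use of the allowance $g_k$. Informational lower bounds [4] cannot exclude them either, since unrestricted methods need only $O(n\ln(1/\varepsilon))$ steps.

The closest result known to us for a whole class of methods is that of Blanchard [5]. It gives $\varepsilon^{-2+o(1)}$ steps for methods with nearly linear memory, when $e^{-n^{o(1)}}\le\varepsilon\le n^{-1/2}$. For particular descent processes, bounds on the length of the trajectory are given in [6, 7]. An example in [8] makes the ball-proximal process take a quadratic number of steps, in a dimension equal to that number.

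**THEOREM 1.** There are absolute constants $c,C>0$ with the following property. If $\sum g_k<\infty$, then for all $\varepsilon<\varepsilon_0(g)$ and all $n\ge C\ln^3(1/\varepsilon)$,

$$c\,\varepsilon^{-2}\le T_g(n,\varepsilon)\le\varepsilon^{-2}.$$

In the next two theorems $A$ is any positive number.

**THEOREM 2.** a) If $g_k\le A(k+1)^{-p}$ with $p>1$, there is a $\gamma>0$ such that $T_g(n,\varepsilon)\ge 2^{\gamma n}$ for all sufficiently large $n$ and all $\varepsilon\le2^{-n}$.

b) If $g_k\ge A(k+1)^{-p}$ with $0\le p<1$, then $T_g(n,\varepsilon)\le C(A,p)\,(n\ln(1/\varepsilon))^{1/(1-p)}$.

**THEOREM 3.** a) If $\sum\sqrt{g_k}<\infty$, then for $n\ge n_0(g)$,

$$c(g)/\varepsilon\le T_g(n,\varepsilon)\le\Gamma/\varepsilon,\qquad\text{where } c(g)>0,\quad \Gamma=8e(n+1)4^n .$$

b) If $g_k\ge A(k+1)^{-p}$ with $0\le p<2$, then $T_g(n,\varepsilon)\le C(n,A,p)\,(\ln(1/\varepsilon))^{2(n+1)/(2-p)}$.

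Note 1. For unbiased quasi-gradients, inequality (17) of [1] gives $g_k=\bar\gamma^2\varrho_k^2$, where $\varrho_k$ is the step length. The two step conditions of that paper, $\sum\varrho_k^2<\infty$ and $\sum\varrho_k=\infty$, thus read $\sum g_k<\infty$ and $\sum\sqrt{g_k}=\infty$. By Theorems 2 and 3, on the scale of powers each of them marks a change in the complexity of the whole class of methods.

The lower bounds use the fact that a $g$-method must respect every point which it has not yet excluded. Let

$$\Pi_k=\{y\in\mathfrak D:\ (q^j,y-x^j)+\varepsilon\le0,\ j=0,\ldots,k\}.$$

**LEMMA 1.** Suppose that $\mathfrak F=\{y^*\}$ and that inequality (1) is always strict. Then for a $g$-method, almost surely on $\{T>k\}$, inequality (2) holds simultaneously for all $y\in\Pi_k$. In particular, $y$ may depend on $x^0,\ldots,x^k$.

Indeed, fix $y\in\mathfrak D$. Consider a second problem with the set $\{y\}$, whose oracle gives the original answer whenever that answer is defined and satisfies (1) for $y$, and gives $(x^k-y)/\|x^k-y\|$ otherwise. Consider the Borel set of histories $(x^0,\ldots,x^k)$ for which the original problem has not stopped and all its answers satisfy (1) strictly for $y$. For a given $\omega$, if either run has such a history, then both do, and they coincide up to $x^{k+1}$. Hence (2) holds for $y$ almost surely on this event.

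Now let $y$ range over a countable dense subset of $\mathfrak D$. The points of $\mathfrak D$ that satisfy all $k+1$ inequalities strictly form a relatively open set. It contains $y^*$, so by convexity it is dense in $\Pi_k$. Both sides of (2) are continuous in $y$, and the lemma follows.

## LONG CHAINS IN A SMALL NUMBER OF DIMENSIONS

By a chain with $N$ links and transverse dimension $d$ we mean points $z^t=(t/N,w^t)\in R\times R^d$, $t=0,\ldots,N$, such that $w^0=w^N=0$, all the links $z^{t+1}-z^t$ have the same length, and

$$(z^{s+1}-z^s,\ z^t-z^{s+1})\ge0,\qquad s<t. \tag{3}$$

Its variation is $Q=N\|z^1-z^0\|^2$. By (3), $\|z^N-z^s\|^2\ge\|z^N-z^{s+1}\|^2+Q/N$. Since $\|z^N-z^0\|=1$, we have

$$1/N\le Q\le1,\qquad\|w^t\|^2\le 2t/N. \tag{4}$$

Orthogonal links give $Q=1$, but require $d=N-1$. To lower the dimension we use a screw curve in the sense of [9]. Its frequencies are sampled at random and then repeated on a geometric sequence of scales. Both devices are familiar in embedding and low-rank approximation; compare [10, 11].

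**LEMMA 2.** For integers $b\ge258$, $L\ge1$ and $N\ge2^{14}b^L$, there is a chain with $N$ links such that

$$d\le CL\ln^3b,\qquad Q\ge129^{1-L}\,b^L/(2N),$$

where $C$ is an absolute constant.

Put $B=8b$ and

$$S_0(\tau)=\sum_{j=1}^B\Bigl(1-\frac j{B+1}\Bigr)\frac{\sin j\tau}{j}.$$

The derivative of $\tau/2+S_0(\tau)$ is the Fejér kernel. It is nonnegative, has integral $\pi$ over $[0,2\pi]$, and is at least $B/4$ on $[0,1/B]$. Hence $|S_0|\le\pi$, and $\tau/2+S_0(\tau)\ge1/4$ for $\tau\ge1/B$.

Let $\mu\le1+\ln B$ be the sum of the coefficients of $S_0$. Choose $j_1,\ldots,j_r$ independently, with probabilities proportional to these coefficients, and put $S(\tau)=(\mu/r)\sum_i\sin j_i\tau$. By Hoeffding's inequality, for each $\tau$,

$$\mathbf P\{|S(\tau)-S_0(\tau)|>1/16\}\le2\exp(-r/(512\mu^2)).$$

The function $S-S_0$ has period $2\pi$ and Lipschitz constant at most $2\mu B$. Apply the last bound on a grid of spacing $1/(32\mu B)$. For some $r=O(\ln^3b)$ we obtain a choice of frequencies with $|S-S_0|\le1/8$ everywhere. For this choice,

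$$|S|\le4,\qquad \tau/2+S(\tau)\ge1/8\ \ (\tau\ge1/B),\qquad 0\le S(\tau)\le5B\tau\ \ (0\le\tau\le1/B). \tag{5}$$

The last inequality follows from $\sin j\tau\le B\tau\sin(j/B)/\sin1$ and $S(1/B)\le 4$.

Now define

$$\varkappa(\tau)=\frac\tau2+\sum_{l=0}^{L-1}129^{-l}S(b^l\tau),\qquad\tau_*=\frac1{8b^L},\qquad\varkappa_*=\frac{129^{1-L}}{32}.$$

We claim that $\varkappa(\tau)\ge\varkappa_*$ for $\tau\ge\tau_*$. Let $l\le L-1$ be the least index with $b^l\tau\ge1/B$. The terms with smaller indices are nonnegative. Those with larger indices sum to at least $-129^{-l}/32$. If $l=0$, then $\tau/2+S(\tau)\ge1/8$. If $l>0$, then $b^l\tau<1/8$, and (5) gives $S(b^l\tau)\ge1/16$. In both cases $\varkappa(\tau)\ge129^{-l}/32$, which proves the claim.

On $[0,\tau_*]$ every sine has argument at most 1, so $\varkappa$ is increasing and concave there. By (5) and $b\ge258$, on this interval

$$\varkappa_*\tau/\tau_*\le\varkappa(\tau)\le81\cdot129^{1-L}b^L\tau. \tag{6}$$

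For $h=2\pi/N$ we therefore have $h\le\tau_*$ and $\varkappa(h)\le\varkappa_*$. Consequently $\varkappa\le\varkappa(h)$ on $[0,h]$, and $\varkappa\ge\varkappa(h)$ on $[h,\infty)$.

Write $\varkappa(\tau)=\tau/2+\sum_{i=1}^{rL}c_i\sin\nu_i\tau$, with $c_i>0$ and positive integers $\nu_i$. Let $z(\tau)$ have first coordinate $\tau/2$, followed by the pairs

$$\sqrt{c_i/(2\nu_i)}\,(\cos\nu_i\tau-1,\ \sin\nu_i\tau).$$

Then $\|z(\tau'+\tau)-z(\tau')\|^2=\int_0^\tau\varkappa$ for all $\tau'$. The points $z^t=z(th)/\pi$ have the required form and equal links, and for $j=t-s-1\ge0$,

$$2\pi^2(z^{s+1}-z^s,z^t-z^{s+1})=\int_{jh}^{(j+1)h}\varkappa-\int_0^h\varkappa\ge0 .$$

Finally $d=2rL$, and (6) gives $Q\ge N\varkappa_*h^2/(2\pi^2\tau_*)=129^{1-L}b^L/(2N)$. This proves the lemma.

**COROLLARY.** a) For all large $N$ there is a chain with $N$ links, $d\le C\ln^3N$ and $Q\ge2^{-16}$.

b) For every $\beta>0$ and all $N\ge N_0(\beta)$ there is a chain with $N$ links, $d\le C_\beta\ln N$ and $Q\ge c_\beta N^{-\beta}$, where $c_\beta>0$.

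For a), take $L=1$ and $b=\lfloor2^{-14}N\rfloor$. For b), fix $b\ge258$ with $b^\beta\ge129$ and take the largest admissible $L$.

## CONSTRUCTION OF UNFAVORABLE PROBLEMS

Fix a $g$-method. We may assume that it stops almost surely on every problem. Put $G(K)=\sum_{k\ge K}g_k$.

Our set $\mathfrak F$ will be a single nonrandom point $y^*$ with $\|y^*\|^2=1/2$. We call $(q^j,x^j-y^*)$ the margin of the answer $q^j$. All margins will exceed $\varepsilon$, so Lemma 1 will apply. Whenever no other rule is in force, the oracle gives the radial answer $(x^k-y^*)/\|x^k-y^*\|$.

Call step $k$ fresh if $(q^j,x^k-x^j)<0$ for all $j<k$. At a step that is not fresh, the oracle can repeat the first $q^j$ for which this inequality fails. The margin is then at least what it was at step $j$, and $\Pi_k=\Pi_{k-1}$. We call this the repetition rule.

If step $k$ is fresh and all earlier margins are at least $m$, then

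$$x^k+\theta(y^*-x^k)\in\Pi_{k-1}\qquad\text{for }\ \varepsilon/m\le\theta\le1, \tag{7}$$

because $(1-\theta)(q^j,x^k-x^j)+\theta(q^j,y^*-x^j)\le-\theta m$.

**1. The Opening Stage.** This stage uses up the first $K$ steps, during which $g_k$ may be large. Given $K\geq 1$, choose $\nu\ge4$ with $K(2\nu)^K2^{-\nu}\le1/8$, and put $m_0=1/(2\sqrt\nu)$. Assume $n>\nu$ and $\varepsilon<m_0$. Let

$$y^*=(m_0\sigma_1,\ldots,m_0\sigma_\nu,\pm\tfrac12,0,\ldots,0),\qquad\sigma_i=\pm1 .$$

As long as $\sigma_ix^k_i\le0$ for some $i\le\nu$, the oracle answers $-\sigma_ie^i$ for the first such $i$, where $e^i$ is a coordinate vector. The margin is at least $m_0$. Let $\tau_0$ be the first step at which there is no such $i$. This step is fresh, and $\tau_0\le T$.

For fixed $\omega$, answers of the form $\pm e^i$, $i\le\nu$, can produce at most $K(2\nu)^K$ different points $x^k$ with $k<K$. Each of these ends the stage for at most one $\sigma$. Averaging over $\sigma$, we find one for which $\mathbf P\{\tau_0<K\}\le1/8$. The run up to $\tau_0$ does not depend on the sign of $\pm\frac12$. We can therefore fix this sign so that

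$$\mathbf P\{\tau_0\ge K,\ \|x^{\tau_0}-y^*\|\ge1/2\}\ge7/16. \tag{8}$$

The constructions below are carried out on this event.

**2. A Stage Along a Chain.** Here the oracle keeps a point of $\Pi_k$ close to the iterate and moves it along a chain. The method can get through the chain quickly only by spending its allowance $g_k$.

**LEMMA 3.** Let a chain with parameters $N,d,Q$, an integer $H\ge1$, and positive numbers $\lambda,m$ satisfy

$$\lambda\le1/16,\qquad\varepsilon\le\lambda m,\qquad12\varepsilon\le\lambda\sqrt{Q/N}. \tag{9}$$

Suppose that at a stopping time $\tau$ the step is fresh and $\|x^\tau-y^*\|\ge1/4$. Suppose also that the earlier answers have margins at least $m$ and span a space of dimension at most $n-d-2$.

Then the oracle can continue until a fresh step $\tau'\le T$, with margins at least $\min\{m,1/(5\sqrt N)\}$ and with the dimension of the span growing by at most $d+1$, in such a way that

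$$\tau'\ge\tau+H,\qquad\|x^{\tau'}-y^*\|\ge(1-3\lambda)\|x^\tau-y^*\| \tag{10}$$

except with conditional probability at most

$$\frac{6H}N+\frac{3\varepsilon^2/m^2+48\,G(\tau)}{\lambda^2Q}. \tag{11}$$

We first place the chain. Put $v=y^*-x^\tau$ and $\theta=\varepsilon/m\le\lambda$. Let $U:R^d\to R^n$ be a linear isometry whose range is orthogonal to $x^\tau$, $y^*$ and all earlier answers. It can be chosen measurably by orthogonalization. Put

$$y^t=x^\tau+(\theta+\lambda t/N)\,v+\lambda\|v\|\,Uw^t,\qquad t=0,\ldots,N .$$

Write $\theta_t=\theta+\lambda t/N$. By convexity of the squared norm, (4) and $\|v\|\le2$,

$$\|y^t\|^2\le1-\theta_t/2+8\lambda^2t/N\le1 .$$

Together with (7) and the choice of $U$, this shows that every $y^t$ lies in $\Pi_{\tau-1}$.

Write $y^{t+1}-y^t=au^t$ with $\|u^t\|=1$. By (9), $a=\lambda\|v\|\sqrt{Q/N}\ge3\varepsilon$. Also $(u^s,v)=\|v\|/\sqrt{NQ}$ and $y^*=y^N+(1-\theta-\lambda)v$. Hence (3) gives

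$$(u^s,y^*-y^{s+1})\ge\frac{7\|v\|}{8\sqrt{NQ}}\ge\frac1{5\sqrt N}. \tag{12}$$

At steps that are not fresh, the oracle uses the repetition rule. At a fresh step $k\ge\tau$ it looks for the least $s$ with

$$(u^s,y^{s+1}-x^k)\ge\varepsilon. \tag{13}$$

If there is none, or if $k\ge\tau+H$, the stage ends and $\tau'=k$. Otherwise the answer is $q^k=-u^s$, whose margin is at least $\varepsilon+1/(5\sqrt N)$ by (12). An answer with margin greater than $\varepsilon$ exists only when $\|x^k-y^*\|>\varepsilon$, so $\tau'\le T$.

Define indices $t_k$ as follows. Put $t_{\tau-1}=0$, and leave the index unchanged at steps that are not fresh. At a fresh step $k<\tau'$ put

$$t_k=\begin{cases}\max\{t_{k-1},s\},&(u^s,y^s-x^k)\ge\varepsilon,\\ \max\{t_{k-1},s+1\},&(u^s,y^s-x^k)<\varepsilon.\end{cases}$$

By (3) and (13), $y^t\in\Pi_k$ for every $t\ge t_k$.

Consider $V(t,x)=\|y^t-x\|^2+ta^2/3$. We have

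$$V(t+1,x)-V(t,x)=2a\bigl[(u^t,y^{t+1}-x)-a/3\bigr]. \tag{14}$$

At $x=x^k$ this difference is nonpositive for $t<s$, by the minimality of $s$ and $\varepsilon\le a/3$. The index passes from $s$ to $s+1$ only if $(u^s,y^{s+1}-x^k)<a+\varepsilon$, and then the difference is at most $2a^2$. Thus a change of index raises $V$ by at most $2a^2$, however many links are passed. There are at most $H$ such changes.

Put $W_k=V(t_{k-1},x^k)$. For $\tau\le k<\tau'$, Lemma 1 with $y=y^{t_k}$ gives

$$\mathbf M(W_{k+1}/x^0,\ldots,x^k)\le V(t_k,x^k)+g_k.$$

Summing up to a bounded stopping time and applying Fatou's lemma, we obtain

$$\mathbf M(W_{\tau'}/x^0,\ldots,x^\tau)\le\theta^2\|v\|^2+2a^2H+G(\tau).$$

Since $Na^2=\lambda^2\|v\|^2Q$, Markov's inequality bounds the conditional probability of $W_{\tau'}\ge Na^2/3$ by (11).

Suppose now that $W_{\tau'}<Na^2/3$. If (13) had no solution at step $\tau'$, then (14) would give $W_{\tau'}\ge V(N,x^{\tau'})\ge Na^2/3$. Hence $\tau'\ge\tau+H$. Moreover, $x^{\tau'}$ is within $\lambda\|v\|$ of some $y^t$, and $\|y^t-y^*\|\ge(1-2\lambda)\|v\|$. This proves (10) and the lemma.

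**3. Proof of Theorem 1.** Take $\lambda=1/16$, $N=\lfloor2^{-32}\varepsilon^{-2}\rfloor$, $H=\lfloor N/48\rfloor$, and a chain from part a) of the corollary. Then $\lambda^2Q\ge2^{-24}$, and the last condition in (9) holds.

Choose $K$ with $48\cdot2^{24}G(K)\le1/8$ and run the opening stage. The numbers $\nu$ and $m=m_0$ depend only on $g$. Hence for $\varepsilon<\varepsilon_0(g)$ we have $\varepsilon\le\lambda m$, $3\cdot2^{24}\varepsilon^2/m^2\le1/8$, and $\nu+d+2\le C\ln^3(1/\varepsilon)$ with an absolute $C$.

Apply Lemma 3 at $\tau_0$. The quantity (11) is at most $3/8$, so by (8),

$$\mathbf P\{T\ge H\}\ge\frac7{16}\cdot\frac58>\frac14 .$$

Thus $\mathbf MT\ge H/4$. The upper bound is given by the relaxation process.

**4. Proof of Theorem 2a.** A chain of logarithmic dimension is only guaranteed a small variation, so we use it after the remaining allowance has become smaller still. Each stage will bring this about for the next.

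Put $\alpha=\min\{p-1,1\}$, so that $G(K)\le C_1K^{-\alpha}$. Here and below the constants $C_i$ depend only on $A$ and $p$. For $K\ge16$ define

$$H_0=K,\qquad H_i=H_{i-1}^2,\qquad N_i=H_i^2,\qquad\lambda_i=2^{-i-4}.$$

For large $K$, part b) of the corollary with $\beta=\alpha/8$ gives chains with $N_i$ links such that

$$Q_i\ge H_{i-1}^{-\alpha/2}/C_2,\qquad\sum_{i=1}^I(d_i+1)\le C_3\ln H_I\quad\text{for every } I.$$

Put $\gamma_0=\min\{1/4,1/(2C_3)\}$, and let $I$ be the largest index with $H_I\le2^{\gamma_0n}$. Then $H_I\ge2^{\gamma_0n/2}$ and $\varepsilon\le H_I^{-4}$.

After the opening stage, apply Lemma 3 with $H_i,N_i,\lambda_i$ for $i=1,\ldots,I$, continuing as long as (10) holds. For fixed $K$ and large $n$ its hypotheses are satisfied:

- The dimension suffices, since $\nu+2+C_3\ln H_I\le n$.
- All margins are at least $m=1/(5H_I)$.
- The distance to $y^*$ at the start of a stage is at least $\frac12(1-3\sum\lambda_i)>\frac14$.
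- Conditions (9) hold, since $\varepsilon/m\le1/H_I\le\lambda_i$ and, by (4), $12\varepsilon\le H_I^{-3}\le\lambda_i/N_i\le\lambda_i\sqrt{Q_i/N_i}$.

Stage $i$ begins no earlier than step $H_{i-1}$. Its bound (11) is therefore at most $C_44^iH_{i-1}^{-\alpha/2}$. Fix $K$ so large that these numbers sum to at most $1/2$. Then $\mathbf P\{T\ge H_I\}\ge7/32$, and the assertion holds with $\gamma=\gamma_0/4$.

**5. The Lower Bound in Theorem 3a.** Choose $K$ with $\sum_{k\ge K}\sqrt{g_k}\le1/16$ and run the opening stage. Since $T_g\ge1$, it is enough to consider small $\varepsilon$. From $\tau_0$ on, the oracle gives the radial answer at fresh steps and uses the repetition rule at the others. Let $\tau_1\le T$ be the first step after $\tau_0$ with $\|x^k-y^*\|<1/4$. Before $\tau_1$ all margins are at least $m_0$.

Put $\theta=\varepsilon/m_0$ and $\bar y^{\tau_0-1}=x^{\tau_0}$. Let $\bar y^k=x^k+\theta(y^*-x^k)$ at fresh steps, and $\bar y^k=\bar y^{k-1}$ at the others. By (7) and the bound on the current margin, $\bar y^k\in\Pi_k$ for $\tau_0\le k<\tau_1$. Consider

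$$Z_k=\|x^k-\bar y^{k-1}\|+\sum_{j=\tau_0}^{k-1}\|\bar y^j-\bar y^{j-1}\|\ \ge\ \|x^k-x^{\tau_0}\| .$$

At a fresh step $\|x^k-\bar y^k\|\le2\theta$. Lemma 1 and Jensen's inequality thus give

$$\mathbf M(Z_{k+1}/x^0,\ldots,x^k)\le Z_k+4\theta+\sqrt{g_k},\qquad\tau_0\le k<\tau_1 .$$

We have $Z_{\tau_0}=0$ and $Z_{\tau_1}>1/4$. For $H=\lfloor1/(64\theta)\rfloor$, Markov's inequality bounds the conditional probability of $\tau_1\le\tau_0+H$ by $1/2$. Hence $\mathbf MT\ge7H/32$, which is of order $m_0/\varepsilon$.

## METHODS THAT GIVE THE UPPER BOUNDS

The methods of this section are deterministic. For $y\in\mathfrak F$, the ball $y+\frac\varepsilon2(\mathfrak D-y)$, of radius $\varepsilon/2$, lies by (1) in each of the sets

$$\Omega_k=\{z\in\mathfrak D:\ (q^j,z-x^j)\le0,\ j=0,\ldots,k\}.$$

**1. Proof of Theorem 2b.** A half-space whose boundary passes through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume [12]. The method of centers of gravity (see [4]) therefore stops after at most $3n\ln(2/\varepsilon)$ cuts.

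Travel from each center to the next along a segment, ignoring the answers received on the way. Use steps of length $\min\{g_k/4,2\}$, shortening the last one. Since $\|y-x\|^2$ has Lipschitz constant 4 on $\mathfrak D$, this is a $g$-method. Each segment accounts for at most 4 in the sum of the permitted step lengths. Hence

$$\sum_{k<T}\min\{g_k/4,2\}\le12n\ln(2/\varepsilon),$$

which gives the assertion.

**2. The Upper Bound in Theorem 3a.** We need a version of the mean-width argument of Manselli and Pucci [6] that tolerates small errors. We recall that exponential upper and lower bounds for the length of self-contracted curves have been reported in unpublished work of Angel, Bubeck, Merchán and Nazarov, and we claim no novelty for the exponential order of $\Gamma$.

**LEMMA 4.** Let points $a^0,a^1,\ldots$ of $R^n$ satisfy $\|a^{j+1}-a^j\|\ge\delta$ and

$$\|a^l-a^{j+1}\|^2\le\|a^l-a^j\|^2+\delta^2/(2\Gamma^2),\qquad j<l. \tag{15}$$

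Then $\|a^l-a^j\|\ge(l-j)\delta/\Gamma$ for all $j<l$.

We use induction on $l-j$. Fix $s$ with $j\le s<l$, and put $v^i=a^i-a^s$ for $s<i\le l$. For $s<i<i'\le l$, summation of (15) and the induction hypothesis give

$$\|v^{i'}-v^i\|^2\le\|v^{i'}\|^2+\frac{(i-s)\delta^2}{2\Gamma^2}\le\|v^{i'}\|^2+\frac12\|v^i\|^2.$$

Thus $(v^i,v^{i'})\ge\|v^i\|^2/4$.

The cone $\mathfrak K=\{w:(w,v^i)\ge0\text{ for all }i\}$ therefore contains every $v^i$, so its polar cone lies in $-\mathfrak K$. Decomposing a vector into its projections on $\mathfrak K$ and on the polar cone, we get $\mathfrak D\subset(\mathfrak K\cap\mathfrak D)-(\mathfrak K\cap\mathfrak D)$. The Rogers–Shephard inequality [13] states that $\operatorname{vol}(X-X)\le\binom{2n}n\operatorname{vol}X$ for a convex body $X$. Hence $\mathfrak K\cap\mathfrak D$ occupies at least a fraction $4^{-n}$ of $\mathfrak D$.

Put $h_s(\xi)=\max_{s\le i\le l}(\xi,a^l-a^i)$. Then

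$$h_s(\xi)-h_{s+1}(\xi)=\max\{0,\min_i(\xi,v^i)\}.$$

This is at least $\delta/(4(n+1))$ at the points

$$\xi=\frac1{n+1}\Bigl(nw+\frac{v^{s+1}}{\|v^{s+1}\|}\Bigr),\qquad w\in\mathfrak K\cap\mathfrak D,$$

which occupy at least a fraction $4^{-n}/e$ of $\mathfrak D$. Summing over $s$ and using $h_l=0$, we see that the mean of $h_j$ over $\mathfrak D$ is at least $2(l-j)\delta/\Gamma$. On the other hand, (15) shows that on $\mathfrak D$,

$$h_j\le\max_{j\le i\le l}\|a^l-a^i\|\le\|a^l-a^j\|+(l-j)\delta/\Gamma.$$

The lemma follows.

Now let $x^{k+1}$ be the projection of $x^k$ onto $\Pi_k$, as in the sequential projections of Note 2 in [1] and in level methods [14]. This method satisfies (2) with $g_k=0$. Its steps have length at least $\varepsilon$, and all later iterates lie in $\Pi_k$. Lemma 4 with $\delta=\varepsilon$ gives $T\le\Gamma/\varepsilon$.

**3. Proof of Theorem 3b.** For any $0<\delta\le1$ we construct a method that satisfies (2) with $\delta^2$ in place of $g_k$, and for which

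$$T\le C(n)\,\delta^{-1}\ln^{n+1}(1/\varepsilon). \tag{16}$$

Put $J=1+n(4n)^n\ln(8/\varepsilon)$ and $\theta=1/(36J\Gamma^2)$.

The method works in rounds. A round starts at the current iterate $a$ and ends at the first iterate whose distance from $a$ exceeds $\delta$. Each round is divided into phases. At the start of a phase, at step $k$, form the body

$$X=\Omega_k\cap\{z:\|z-a\|\le2\delta\}.$$

By John's theorem [15] there are a point $\bar z$ and an ellipsoid $E$ centered at 0 with $\bar z+E\subset X\subset\bar z+nE$. During the phase,

$$x^{k+1}\ \text{ is the projection of }x^k\text{ onto }\ (1-\theta)\Omega_k+\theta\bar z. \tag{17}$$

The phase continues as long as $\bar z+E/2\subset\Omega_k$ and the round has not ended. In particular $x^{k+1}\in\Omega_k$, and hence $x^k\in\Omega_k$ for all $k<T$.

We first count the phases in a round. At the start of a phase, contract the ball of radius $\varepsilon/2$ in $\Omega_k$ toward $x^k$ with ratio $\delta/2$. This shows that $X$ contains a ball of radius $\varepsilon\delta/4$. A cut that removes a point of $\bar z+E/2$ removes a translate of $E/4$ contained in $\bar z+E$, and so at least a fraction $(4n)^{-n}$ of $X$. Therefore a round has at most $J$ phases.

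Next we count the steps in a phase. By (17), $x^{k+1}+\theta E/2\subset\Omega_k$, while no earlier iterate is interior to $\Omega_k$. The points produced in a phase are thus at mutual distance at least $\theta/2$ in the norm with unit ball $E$. All except possibly the last lie in $\bar z+nE$. Comparing volumes, we find that there are at most $1+(1+4n/\theta)^n$ of them.

We now check (2). The function $\Delta_k(y)=\|y-x^{k+1}\|^2-\|y-x^k\|^2$ is affine in $y$. It is nonpositive on the set in (17), which contains $\bar z$. Hence for $y\in\Omega_k$ we have $(1-\theta)\Delta_k(y)+\theta\Delta_k(\bar z)\le0$, and so

$$\Delta_k(y)\le-2\theta\Delta_k(\bar z). \tag{18}$$

The right-hand sides are nonnegative and telescope within a phase. A phase starts within $3\delta$ of $\bar z$, so their sum over a whole round is at most $18\theta J\delta^2=\delta^2/(2\Gamma^2)$. In particular, (2) holds with $\delta^2$ in place of $g_k$.

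Finally we count the rounds. The end point of a round, and all later iterates, belong to every $\Omega_k$ used in that round. By (18), the starting points of the rounds therefore satisfy (15), and Lemma 4 shows that there are at most $1+\Gamma/\delta$ rounds. The product of the three counts gives (16).

To finish, put $A_0=\min\{1,\sqrt A\}$ and $\delta=A_0T_0^{-p/2}$, where $T_0\ge1$ is the least number with $A_0T_0^{1-p/2}\ge C(n)\ln^{n+1}(1/\varepsilon)$. Then $T\le T_0$ by (16), and $\delta^2\le g_k$ at every step taken. The theorem is proved.

## CONCLUSION

At the end of [1] the hope is expressed that controls depending on the past of the process will speed up its convergence. For the separation model (1), Theorem 1 limits what they can do. In dimension $C\ln^3(1/\varepsilon)$ and above, and for small $\varepsilon$, no choice of steps and directions that keeps (2) with a fixed summable $\{g_k\}$ improves on the worst case of simple relaxation by more than a constant factor.

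The lower bounds use three features of the model: the oracle may choose any answer allowed by (1), answers are obtained only at the iterates, and the $g_k$ do not depend on the problem. We assert nothing about oracles that supply the projection onto $\mathfrak F$ or the most violated inequality, or about methods with separate trial points.

The boundary cases $p=1$ in Theorem 2 and $p=2$ in Theorem 3 remain open. So do the least dimension in Theorem 1 and the best power of the logarithm in Theorem 3b.

## LITERATURE CITED

1. Yu. M. Ermol'ev, "On the method of generalized stochastic gradients and quasi-Féjer sequences," Kibernetika, 5, no. 2, 73–84, 1969.
2. S. Agmon, "The relaxation method for linear inequalities," Canad. J. Math., 6, 1954.
3. J.-L. Goffin, "On the non-polynomiality of the relaxation method for systems of linear inequalities," Math. Programming, 22, 1982.
4. A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
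5. M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," arXiv:2404.06720, 2024.
6. P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," Geom. Dedicata, 38, 1991.
7. C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089, 2019.
8. P. Richtárik and H. Li, "A sharper theory of ball-proximal optimization: convergence and radius selection," arXiv:2609.35147, 2026.
9. J. von Neumann and I. J. Schoenberg, "Fourier integrals and metric geometry," Trans. Amer. Math. Soc., 50, 1941.
10. P. Assouad, "Plongements lipschitziens dans $R^n$," Bull. Soc. Math. France, 111, 1983.
11. N. Alon, T. Lee, A. Shraibman, and S. Vempala, "The approximate rank of a matrix and its algorithmic applications," Proc. 45th ACM Symposium on Theory of Computing, 2013.
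12. B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," Pacific J. Math., 10, 1960.
13. C. A. Rogers and G. C. Shephard, "The difference body of a convex body," Arch. Math., 8, 1957.
14. C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov, "New variants of bundle methods," Math. Programming, 69, 1995.
15. F. John, "Extremum problems with inequalities as subsidiary conditions," Studies and Essays Presented to R. Courant, Interscience, 1948.
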